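# Convex Reconstruction of Flat Sparse Matrix Signals: A Quadratic Lower Bound for Uniform Support and Sign Stability

Claude

*Autonomous unpublished manuscript*

**Abstract** *We consider real n-by-q matrix signals whose columns have at most s nonzero entries and equal $l_1$-norms. They are reconstructed by minimizing $|||X|||_1=\max_j|x_j|_1$ under a Euclidean data constraint. We ask how many linear measurements one operator needs in order to return the correct support and signs of every such signal under small noise. For $s_0\le s<n$, where $s_0$ is an absolute constant, every operator needs at least $cq\min\{n,\,s^2\log n/\log s\}$ measurements. No normalization or conditioning is assumed, and the tolerance of the program may be tuned to the signal. The bound has the optimal order when $s\ge n^\gamma$ for a fixed $\gamma>0$. If $s/\sqrt n\to\infty$, then $(1-o(1))nq$ measurements are necessary. For square signals and i.i.d. Gaussian operators the threshold has order $n^2s^2\log n$. The main tool is a converse to the coherence criterion: for $s\ge3$, vectors satisfying the exact recovery condition on all supports of size at most s can be transformed into equally many vectors, in the same space, with coherence at most $15/(s-2)$.*

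## 1 Introduction

Tian [1] proposed the regularizer $|||X|||_1=\max_j|x_j|_1$ for $n$-by-$n$ signals whose columns are $s$-sparse and have a common $l_1$-norm. That paper treats two kinds of guarantee. The first is a small reconstruction error, for which $O(ns\log n)$ Gaussian measurements suffice for a fixed signal [1, Theorem 5.1]. The second is support and sign stability, simultaneously for all signals [1, Theorem 4.1].

The measurement cost of the second guarantee is left open in [1]. It cannot be read off from the hypotheses of that theorem, which are incompatible for $n\ge2$: with $m$ measurements, the first forces $m\le s$ and the second forces $m\ge ns$. We therefore study the guarantee itself, in a weak form, and bound what any sufficient condition for it can achieve.

For vector signals, sign stability is governed by the exact recovery (or irrepresentable) condition of Fuchs, Tropp, and Zhao and Yu [2–4]. Vaiter, Peyré and Fadili [5] extended this condition to partly smooth regularizers. For one fixed vector, about $2s\log n$ Gaussian measurements suffice [6,7]. For all $s$-sparse vectors at once, the standard sufficient condition is coherence of order $1/s$ [3]. By the bounds of Welch [8] and Alon [9], this takes a number of rows that is at least quadratic in $s$, until that number becomes comparable to $n$.

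Small coherence is not necessary, however. Vectors with all pairwise correlations equal to $0.99$ satisfy the exact recovery condition on every support. Earlier negative results concern particular random ensembles [10,11] or the sharpness of restricted isometry criteria [12]. For arbitrary matrices, the best lower bound we know of has order $s\log(n/s)$ and is inherited from noise-free $l_1$ recovery [13, Chapter 10].

**Contributions and Paper Organization** Let $m^*(n,q,s)$ be the least number of measurements for which some operator on $n$-by-$q$ matrices is sign stable in the sense of Definition 2.1. For $s_0\le s<n$, Theorem 5.1 gives

$$c\,q\min\Big\{n,\ s^2\frac{\log n}{\log s}\Big\}\le m^*(n,q,s)\le C\,q\min\Big\{n,\ s^2\log n,\ s^2\frac{\log^2 n}{\log^2 s}\Big\}.\tag{1.1}$$

It also shows that $m^*=(1-o(1))nq$ when $s/\sqrt n\to\infty$. For example, take $q=n$ and $s\approx n^{0.6}$. All signals can be reconstructed robustly from $O(n^{1.6}\log n)$ measurements, but sign stability needs asymptotically as many measurements as there are entries.

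The case $q=1$ gives a quadratic lower bound, valid for every matrix, for the uniform exact recovery condition. The same bound holds for orthogonal matching pursuit run without extra iterations (Theorem 5.2).

Sec. 3 derives necessary conditions and a sufficient condition for sign stability. Sec. 4 converts the necessary conditions into a low-rank matrix close to the identity. Sec. 5 bounds its rank and proves (1.1). Sec. 6 treats the Gaussian operator of [1].

## 2 Problem, Concepts and Known Facts

**Conventions and Notations**: All vectors and matrices are real, $[n]=\{1,\dots,n\}$, and $1\le s<n$. The letters $c,C$ denote positive absolute constants. We set $\operatorname{sgn}0=0$ and $|||Z|||_{\max}=\max_{ij}|Z_{ij}|$.

The set $\Sigma_s$ consists of the $n$-by-$q$ matrices with at most $s$ nonzero entries in each column. A matrix is *flat* if its columns have equal $l_1$-norms. For a linear operator $\Phi:\mathbb R^{n\times q}\to\mathbb R^m$, let $\phi_{ij}=\Phi(E_{ij})$ be the image of a matrix unit. The $j$-th *block* of $\Phi$ is the $m$-by-$n$ matrix $\Phi_j=(\phi_{1j},\dots,\phi_{nj})$.

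### 2.1 The Problem

*Problem* $MP_{y,\Phi,\eta}$: $\quad\inf|||Z|||_1\quad$ s.t. $Z\in\mathbb R^{n\times q}$, $|y-\Phi(Z)|_2\le\eta$.

**Definition 2.1** The operator $\Phi$ is *sign stable of order $s$* if for every nonzero flat $X\in\Sigma_s$ there are $\eta\ge\delta>0$ with the following property. Whenever $|y-\Phi(X)|_2<\delta$, every minimizer $X^*$ of $MP_{y,\Phi,\eta}$ satisfies $\operatorname{sgn}X^*=\operatorname{sgn}X$.

Both $\eta$ and $\delta$ may depend on $X$ in any way. The conclusions of [1, Theorem 4.1] imply this property, by taking $\delta=\eta$ small.

### 2.2 Related Concepts

Let $\phi_1,\dots,\phi_N$ be vectors. For $S\subset[N]$, let $G_S$ be the Gram matrix of $(\phi_k)_{k\in S}$, and let $P_S$ be the orthogonal projection onto their span.

The family satisfies **ERC($s$)** if, for every $S$ with $|S|\le s$, the vectors $(\phi_k)_{k\in S}$ are linearly independent and

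$$P_S\phi_i=\sum_{k\in S}\beta_k\phi_k\quad\text{with}\quad|\beta|_1\le1\qquad(i\notin S).$$

This is the non-strict form of the exact recovery condition of [3], imposed on all supports.

The *coherence* of a family of nonzero vectors is $\max_{i\ne l}|\langle\phi_i,\phi_l\rangle|/(|\phi_i|_2|\phi_l|_2)$. Let $m_{\rm coh}(n,\varepsilon)$ be the least dimension containing $n$ vectors of coherence at most $\varepsilon$.

For a square matrix $M$ indexed by $[N]\times[q]$, define its *M-coherence* by

$$\nu(M)=\max_{(i,j)}\sum_{k=1}^q\max_{l\in[N]}|(M-I)_{ij,lk}|.$$

Then $|||(M-I)Z|||_{\max}\le\nu(M)|||Z|||_1$ for every $N$-by-$q$ matrix $Z$.

### 2.3 Known Facts

**FACT 2.1** Suppose $MP_{y,\Phi,\eta}$ is strictly feasible and $X^*\ne O$ is a minimizer. Put $u=y-\Phi(X^*)$ and $\lambda_j=|\Phi_j^Tu|_\infty$. Then $|u|_2=\eta$, and

$$\langle u,\phi_{ij}\rangle=\lambda_j\operatorname{sgn}X^*_{ij}\ \text{ if }X^*_{ij}\ne0,\qquad\lambda_j=0\ \text{ if }|x_j^*|_1<|||X^*|||_1.$$

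These are the Karush–Kuhn–Tucker conditions, with the subdifferential from [1, Lemma 3.1].

**FACT 2.2** For independent vectors, $(G_S^{-1})_{ii}$ is the inverse squared distance from $\phi_i$ to the span of the other vectors in $S$. In particular, $\operatorname{tr}G_S^{-1}$ increases with $S$.

**FACT 2.3** Every nonzero square matrix satisfies $\operatorname{rank}M\ge(\operatorname{tr}M)^2/|M|_F^2$.

**FACT 2.4** For $0<\varepsilon<1$, random sign vectors and Hoeffding's inequality give $m_{\rm coh}(n,\varepsilon)\le C\varepsilon^{-2}\log n$. For a prime $p$ and an integer $1\le k<p$, DeVore's construction [14] gives $m_{\rm coh}(p^{k+1},k/p)\le p^2$.

## 3 Conditions on Φ for Sign Stability

### 3.1 Necessary Conditions

Call $\sigma=(\sigma_1,\dots,\sigma_q)\in\{0,\pm1\}^{n\times q}$ *admissible* if each column has between $1$ and $s$ nonzero entries. These are exactly the sign patterns of the nonzero flat matrices in $\Sigma_s$. The first lemma produces a dual certificate of the type used in [2,5].

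**Lemma 3.1** Let $\Phi$ be sign stable of order $s$.

(1) The kernel of $\Phi$ contains no nonzero member of $\Sigma_s$. In particular, $\operatorname{rank}\Phi\ge qs$.

(2) For every admissible $\sigma$, with support $S$, there is a matrix $W$ supported in $S$ such that $\langle\sigma_j,w_j\rangle=1$ for all $j$ and $u=\Phi(W)$ satisfies

$$\langle u,\phi_{ij}\rangle=\sigma_{ij}|\Phi_j^Tu|_\infty\qquad\text{for all }(i,j)\in S.\tag{3.1}$$

*Proof* Fix $\sigma$ and a flat $X$ with $\operatorname{sgn}X=\sigma$. Take $\eta,\delta$ from Definition 2.1, and let $B$ be the open ball of radius $\delta$ about $\Phi(X)$. For $y\in B$, the matrix $X$ is strictly feasible. We first show that for almost every $y\in B$ all minimizers are flat.

Let $J$ be a nonempty proper subset of $[q]$, and put

$$V_J=\{Z:\operatorname{supp}Z\subset S,\ \langle\sigma_j,z_j\rangle=0\text{ for }j\in J\},\qquad L=\Phi(V_J),\qquad L'=L+\sum_{j\notin J}\operatorname{range}\Phi_j.$$

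Suppose some $y\in B$ has a minimizer $X^*$ whose columns of largest $l_1$-norm are exactly those in $J$. We claim that $L'\ne L$. Otherwise choose $j\notin J$ and $(i,j)\notin S$, which is possible since $s<n$, and write $\phi_{ij}=\Phi(Z)$ with $Z\in V_J$. For small $\varepsilon>0$, the matrix $X^*+\varepsilon(E_{ij}-Z)$ has the same image and the same norm as $X^*$. It is then a minimizer with the wrong support, a contradiction.

For each such $y$ and $X^*$ we have $X^*\in\mathbb RX+V_J$, and FACT 2.1 gives $y-\Phi(X^*)\perp L'$. Hence

$$y\in\mathbb R\Phi(X)+L+\{u\in L'^\perp:|u|_2=\eta\}.$$

This set is a smooth image of a manifold of dimension $m+\dim L-\dim L'<m$, so it has measure zero. There are finitely many $J$, so almost every $y\in B$ has only flat minimizers.

To prove (2), let $V$ be the space of matrices $W$ supported in $S$ for which $\langle\sigma_j,w_j\rangle$ does not depend on $j$. It contains $X$ and every flat minimizer. Let $y\to\Phi(X)$ outside the null set. The residuals

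$$y-\Phi(X^*)=(y-\Phi(X))+\Phi(X-X^*)$$

have norm $\eta$ and satisfy (3.1). A limit point $u$ has the same two properties and equals $\Phi(W)$ for some $W\in V$. If $a$ is the common value of $\langle\sigma_j,w_j\rangle$, then $\eta^2=\langle u,\Phi(W)\rangle=a\sum_j|\Phi_j^Tu|_\infty$. Thus $a>0$, and we divide $W$ by $a$.

To prove (1), let $O\ne H\in\Sigma_s\cap\ker\Phi$. Choose an admissible $\sigma$ that agrees with $\operatorname{sgn}H$ on the nonzero columns of $H$. Take $y\in B$ outside the null set and a minimizer $X^*$. For small $\varepsilon>0$, passing to the feasible matrix $X^*-\varepsilon H$ decreases some column norms and leaves the others unchanged. This gives either a smaller objective value or a minimizer that is not flat. Both are impossible. □

**Lemma 3.2** Let $\Phi$ be sign stable of order $s$, and fix a block $j$. Let $G_S$ and $P_S$ refer to the columns of $\Phi_j$.

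(1) The columns of $\Phi_j$ satisfy ERC($s$).

(2) If $S\subset[n]$, $1\le|S|\le s$, $i\notin S$ and $r=(I-P_S)\phi_{ij}$, then

$$\sum_{k\ne j}|\Phi_k^Tr|_\infty\le\frac1{\operatorname{tr}G_S^{-1}}.\tag{3.2}$$

*Proof* Independence follows from Lemma 3.1(1). Let $F$ be the submatrix of $\Phi_j$ with columns in $S$, and write $\phi_{ij}=F\beta+r$. Denote the left side of (3.2) by $h$. Choosing one signed column from every other block, we obtain $v=\sum_{k\ne j}\pm\phi_{l_kk}$ with $\langle v,r\rangle=h$. If $q=1$, then $v=0$ and $h=0$.

Fix $\xi\in\{\pm1\}^S$. Apply Lemma 3.1(2) to the two patterns that equal $\xi$ in column $j$ and whose other columns are the single entries defining $v$ and $-v$, respectively. We obtain

$$u_\pm=Fw_\pm\pm v,\qquad\langle\xi,w_\pm\rangle=1,\qquad F^Tu_\pm=\lambda_\pm\xi,\qquad\lambda_\pm=|\Phi_j^Tu_\pm|_\infty.$$

Pairing $u_++u_-$ with $FG_S^{-1}\xi$ gives

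$$(\lambda_++\lambda_-)\,\xi^TG_S^{-1}\xi=2.\tag{3.3}$$

Put $b=\langle\xi,\beta\rangle$. The inequalities $|\langle u_\pm,\phi_{ij}\rangle|\le\lambda_\pm$ read

$$|\lambda_+b+h|\le\lambda_+,\qquad|\lambda_-b-h|\le\lambda_-.$$

Adding them and using $\lambda_++\lambda_->0$ gives $|b|\le1$. Since $\xi$ is arbitrary, $|\beta|_1\le1$.

The same inequalities give $0\le h\le\lambda_+(1-b)$ and $0\le h\le\lambda_-(1+b)$. By (3.3),

$$h\le\sqrt{\lambda_+\lambda_-}\le1/(\xi^TG_S^{-1}\xi).$$

The average of $\xi^TG_S^{-1}\xi$ over $\xi$ is $\operatorname{tr}G_S^{-1}$, which proves (3.2). □

### 3.2 A Sufficient Condition

The next proof is the usual primal–dual construction [2,6], adapted to $|||\cdot|||_1$.

**Theorem 3.1** Suppose $\nu(\Phi^T\Phi)\le1/(8s)$. Let $X\in\Sigma_s$ be nonzero and flat with support $S$, and let $y=\Phi(X)+e$, where

$$0<2\eta<\min_{(i,j)\in S}|X_{ij}|,\qquad|e|_2\le\frac{\eta}{18s\sqrt q}.$$

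Then $MP_{y,\Phi,\eta}$ has a unique minimizer $X^*$. It is flat, has the signs of $X$, and satisfies $|X^*-X|_F\le2\eta$. In particular, $\Phi$ is sign stable of order $s$.

*Proof* The principal submatrix of $\Phi^T\Phi-I$ indexed by $S$ is symmetric and has absolute row sums at most $1/8$. Hence

$$\tfrac78|Z|_F^2\le|\Phi(Z)|_2^2\le\tfrac98|Z|_F^2\qquad(\operatorname{supp}Z\subset S).\tag{3.4}$$

Also $|\phi_{ij}|_2^2\le9/8$ for all $i,j$.

Let $\sigma=\operatorname{sgn}X$, and let $V_0$ consist of the matrices $Z$ supported in $S$ with $\langle\sigma_j,z_j\rangle=0$ for all $j$. Let $\Pi$ be the orthogonal projection onto $\Phi(V_0)^\perp$. Form $W_0$ by keeping one nonzero entry of $\sigma$ in each column, and put $u_0=\Pi\Phi(W_0)$. By (3.4), $0<|u_0|_2\le\sqrt{9q/8}$.

Choose $\tau>0$ with $|\tau u_0+\Pi e|_2=\eta$. Then $\tau\ge\eta/(2|u_0|_2)$, so

$$|||\Phi^Te|||_{\max}/\tau\le\tfrac94\sqrt q\,|e|_2/\eta\le1/(8s).$$

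The vector $u=u_0+\Pi e/\tau$ equals $\Phi(W)+e/\tau$ for some $W\in W_0+V_0$. Since $u\perp\Phi(V_0)$, there are numbers $\lambda_j$ with $(\Phi^Tu)_{ij}=\lambda_j\sigma_{ij}$ on $S$.

Put $\rho=|||\Phi^Tu-W|||_{\max}$, and let $s_j$ be the number of nonzero entries of $\sigma_j$. From $\langle\sigma_j,w_j\rangle=1$ we get $|\lambda_j-1/s_j|\le\rho$, and hence $|w_j|_1\le1+2s\rho$. Therefore

$$\rho\le\frac{1+2s\rho}{8s}+\frac1{8s},\qquad\text{that is,}\qquad\rho\le\frac1{3s}.$$

Thus $\lambda_j\ge2/(3s)>|(\Phi^Tu)_{ij}|$ whenever $(i,j)\notin S$.

Set $X^*=X-\tau W$. Its residual is $\tau u$, of norm $\eta$, so (3.4) gives $|X^*-X|_F\le2\eta$. Consequently $X^*$ has signs $\sigma$, and each of its columns has $l_1$-norm $|||X|||_1-\tau$.

For every feasible $Z$ we have $\langle u,y-\Phi(Z)\rangle\le\eta|u|_2=\langle u,y-\Phi(X^*)\rangle$. It follows that

$$|||Z|||_1\sum_j\lambda_j\ \ge\ \langle\Phi^Tu,Z\rangle\ \ge\ \langle\Phi^Tu,X^*\rangle=|||X^*|||_1\sum_j\lambda_j.$$

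Equality forces $\operatorname{supp}Z\subset S$ and $\Phi(Z)=\Phi(X^*)$, so $Z=X^*$ by (3.4). □

*Remark* 3.1: Some gap between the noise level and $\eta$ is unavoidable. Let $\Phi$ be sign stable of order $s\ge2$, and let $X$ be flat with one nonzero entry per column. By Lemma 3.1(1), there is $e=\Phi(U)$ of norm $\eta$ that is orthogonal to all $\phi_{ij}$ with $X_{ij}\ne0$. For $y=\Phi(X)+e$, the only feasible matrix supported in $\operatorname{supp}X$ is $X$. However, $(1-\varepsilon)X+\varepsilon^{3/2}U$ is feasible and has smaller norm for small $\varepsilon>0$.

## 4 From Exact Recovery Conditions to Incoherence

### 4.1 One Block

Vectors satisfying ERC may be strongly correlated and may cluster at many scales. We order them by length and regress each one only on its predecessors. The following inequality then controls all scales at once.

**Lemma 4.1** Let $\phi_1,\dots,\phi_N$ satisfy ERC($s$) with $s\ge2$, and suppose $|\phi_1|_2\le\dots\le|\phi_N|_2$. Let $S\subset[i-1]$, $|S|\le s$ and $r=(I-P_S)\phi_i$. Then $r\ne0$. Moreover, there are vectors $a_0=0$ and $a_k\in\{\pm\phi_k\}$ for $k\in S$, and weights $\alpha_k\ge0$ of sum one, such that

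$$r=\sum_{k\in S\cup\{0\}}\alpha_k(\phi_i-a_k),\qquad\sum_{k\in S\cup\{0\}}\alpha_k|\phi_i-a_k|_2^2\le2|r|_2^2.\tag{4.1}$$

In particular, some $a_k$ satisfies $|\phi_i-a_k|_2^2\le2|r|_2^2$. We call it a *partner* of $\phi_i$.

*Proof* With $\beta$ as in ERC($s$), take $\alpha_k=|\beta_k|$ and $\alpha_0=1-|\beta|_1$, and choose the signs so that $\alpha_ka_k=\beta_k\phi_k$. Since $|a_k|_2\le|\phi_i|_2$,

$$|\phi_i-a_k|_2^2\le2\langle\phi_i,\phi_i-a_k\rangle.$$

The weighted average of the right side is $2\langle\phi_i,r\rangle=2|r|_2^2$. By independence no $a_k$ equals $\phi_i$, so $r\ne0$. □

The next proof compares the gain from adding regressors with the loss from deleting them. Such comparisons are familiar from forward–backward greedy methods [15], where they rest on restricted eigenvalue assumptions. Here (4.1) replaces those assumptions.

**Lemma 4.2** In the setting of Lemma 4.1, let $1\le t\le s-2$ be an integer. For each $i$, choose $S_i\subset[i-1]$ with $|S_i|\le t$ to minimize the length of $r_i=(I-P_{S_i})\phi_i$. Then $r_1,\dots,r_N$ have coherence at most $15/t$.

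*Proof* We may assume $t\ge15$. Fix $i$, and let $f(p)$ be the minimum of $|(I-P_S)\phi_i|_2^2$ over $S\subset[i-1]$ with $|S|\le p$. We claim that

$$f(t)-f(t+2)\le100f(t)/t^2.\tag{4.2}$$

Let $S$ attain $f(t+2)$, with residual $r$. If $|S|\le t$, there is nothing to prove. Otherwise (4.1) and the Cauchy–Schwarz inequality give

$$\sum_{k\in S}\alpha_k\big(|\phi_i-a_k|_2+|r|_2\big)\le(1+\sqrt2)|r|_2.$$

Let $K\subset S$ index the two smallest terms. Their sum is at most $5|r|_2/t$. In particular, $\alpha:=\sum_{k\in K}\alpha_k\le5/t\le1/2$. Delete these two terms from the representation (4.1) and renormalize:

$$r'=\frac1{1-\alpha}\sum_{k\in(S\cup\{0\})\setminus K}\alpha_k(\phi_i-a_k).$$

Then $\phi_i-r'$ is a combination of at most $t$ predecessors, so $f(t)\le|r'|_2^2$. The difference

$$r'-r=\frac1{1-\alpha}\sum_{k\in K}\alpha_k\big(r-(\phi_i-a_k)\big)$$

has length at most $10|r|_2/t$. It lies in the span of $(\phi_k)_{k\in S}$ and is therefore orthogonal to $r$. Hence $f(t)\le(1+100/t^2)f(t+2)$, which gives (4.2).

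Now let $\psi\ne0$ be a combination of at most two predecessors of $\phi_i$. Subtracting the best multiple of $\psi$ from $r_i$ shows that $f(t+2)\le f(t)-\langle r_i,\psi\rangle^2/|\psi|_2^2$. By (4.2),

$$|\langle r_i,\psi\rangle|\le\frac{10}t|r_i|_2|\psi|_2.$$

For $l<i$, (4.1) expresses $r_l$ as an average of such vectors $\psi=\phi_l-a_k$, of average length at most $\sqrt2|r_l|_2$. Thus $|\langle r_i,r_l\rangle|\le(10\sqrt2/t)|r_i|_2|r_l|_2$. □

### 4.2 All Blocks

Inequality (3.2) is strongest when $\operatorname{tr}G_S^{-1}$ is large. We will therefore include, in every regression, a set that maximizes this trace. The next lemma ensures that few residuals become too short as a result.

**Lemma 4.3** Let a family satisfy ERC($s$), let $t\ge1$ be an integer with $4t\le s$, and put $\mu=\max_{|A|\le2t}\operatorname{tr}G_A^{-1}$. Then $\operatorname{tr}G_T^{-1}\le16\mu$ whenever $|T|\le4t$.

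*Proof* Order $T$ by length, and let $g_i$ be the Gram–Schmidt residuals. By ERC($s$), the coefficient vector $c_i$ of $g_i$ with respect to $(\phi_k)_{k\in T}$ satisfies $|c_i|_2^2\le2$. Orthogonality of the $g_i$ gives $G_T^{-1}=\sum_ic_ic_i^T/|g_i|_2^2$.

Let $a^{(i)}$ be a partner of $\phi_i$ for the residual $g_i$. Then

$$\operatorname{tr}G_T^{-1}\le2\sum_{i\in T}|g_i|_2^{-2}\le4\sum_{i\in T}|\phi_i-a^{(i)}|_2^{-2}.$$

The $\min\{t,|T|\}$ largest terms carry at least a quarter of the last sum. Their indices, together with the indices of their nonzero partners, form a set $A$ with $|A|\le2t$. By FACT 2.2, these terms add up to at most $\operatorname{tr}G_A^{-1}\le\mu$. □

**Theorem 4.1** Let $\Phi:\mathbb R^{n\times q}\to\mathbb R^m$ be sign stable of order $s$, and let $t$ be an integer with $2\le t\le s/4$. Then there is a matrix $M$ indexed by $[n-3t]\times[q]$, with unit diagonal, such that

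$$\operatorname{rank}M\le m,\qquad\nu(M)\le80/t.$$

*Proof* Fix a block $j$. It satisfies ERC($s$) by Lemma 3.2. Let $A$ attain the maximum $\mu_j$ in Lemma 4.3, and put $\phi_i'=(I-P_A)\phi_{ij}$ for $i\notin A$.

The projected vectors satisfy ERC($s-2t$). Indeed, independence is inherited, and the coefficients in the regression of $\phi_i'$ on a set $S$ are the $S$-coefficients in the regression of $\phi_{ij}$ on $A\cup S$. Since $s-2t\ge t+2$, Lemma 4.2 applies to them after reordering. It gives residuals

$$r_{ij}=(I-P_{A\cup S_i})\phi_{ij}\qquad(i\notin A)$$

of coherence at most $15/t$. By ERC($s$), each $r_{ij}$ is a combination of columns of $\Phi_j$ with coefficients of $l_1$-norm at most $2$.

Define $\theta_j>0$ by $\theta_j^2=t/(32\mu_j)$. We claim that fewer than $t$ of these residuals are shorter than $\theta_j$. Otherwise take $t$ such indices, and let $T$ consist of them, the indices of their nonzero partners in the projected family, and $A$. Then $|T|\le4t$. For each of the $t$ indices, FACT 2.2 gives

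$$(G_T^{-1})_{ii}\ge\frac1{2|r_{ij}|_2^2}>\frac{16\mu_j}t.$$

Summing contradicts Lemma 4.3.

We can thus keep $n-3t$ residuals of length at least $\theta_j$ in each block $j$. Relabel them by $i\in[n-3t]$. By (3.2) and the monotonicity in FACT 2.2,

$$\sum_{k\ne j}|\Phi_k^Tr_{ij}|_\infty\le\frac1{\mu_j}=\frac{32\theta_j^2}t.\tag{4.3}$$

Define

$$M_{ij,lk}=\Big\langle\frac{r_{ij}}{\theta_j|r_{ij}|_2},\ \frac{\theta_k\,r_{lk}}{|r_{lk}|_2}\Big\rangle.$$

This matrix has unit diagonal and rank at most $m$. For $k=j$ and $l\ne i$ we have $|M_{ij,lk}|\le15/t$. For $k\ne j$,

$$|M_{ij,lk}|\le\theta_j^{-2}|\langle r_{ij},r_{lk}\rangle|\le2\theta_j^{-2}|\Phi_k^Tr_{ij}|_\infty.$$

Together with (4.3), this gives $\nu(M)\le15/t+64/t\le80/t$. □

## 5 Number of Measurements for Arbitrary Operators

### 5.1 A Rank Bound

For $q=1$ the next lemma is due to Welch [8] and Alon [9]. Alon's entrywise powers, applied to $M$ directly, do not retain the factor $q$. We apply his polynomial method to sums containing one vector from each block.

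**Lemma 5.1** Let $M$ be indexed by $[N]\times[q]$, with unit diagonal, rank at most $m$, and $\nu(M)\le\varepsilon$, where $\varepsilon>0$.

(1) We have $m\ge qN/(1+N\varepsilon^2)$.

(2) Suppose $\varepsilon\le1/2$, and put $K=\lfloor\varepsilon^{-2}\rfloor$. If $N\ge K^d$ for an integer $d\ge1$, then $m\ge qd\,\big(K/(16e)-1\big)$.

*Proof* Each row of $M$ has squared length at most $1+N\varepsilon^2$, so (1) follows from FACT 2.3.

For (2), pass to a principal submatrix with $N=K^d$. Define a matrix indexed by $x,z\in[N]^q$ by

$$Q_{xz}=\prod_{j=1}^q\Big(\sum_{k=1}^qM_{x_jj,\,z_kk}\Big)^d.$$

Write $M_{ij,lk}=\langle a_{ij},b_{lk}\rangle$ with vectors in $\mathbb R^m$. Row $x$ of $Q$ lists the values of the homogeneous polynomial $v\mapsto\prod_j\langle a_{x_jj},v\rangle^d$ at the points $v=\sum_kb_{z_kk}$. Hence

$$\operatorname{rank}Q\le\binom{m+qd-1}{qd}\le\Big(e\big(1+\tfrac m{qd}\big)\Big)^{qd}.$$

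The $j$-th inner sum in $Q_{xz}$ is within $\varepsilon$ of $1$ if $x_j=z_j$, and within $\varepsilon$ of $0$ otherwise. Therefore $Q_{xx}\ge2^{-qd}$, and

$$\sum_zQ_{xz}^2\le\big((1+\varepsilon)^{2d}+N\varepsilon^{2d}\big)^q\le\big((9/4)^d+1\big)^q\le4^{qd}.$$

FACT 2.3 gives $\operatorname{rank}Q\ge N^q16^{-qd}=(K/16)^{qd}$. Comparing the two rank bounds proves (2). □

### 5.2 Matrix Signals

**Theorem 5.1** There are absolute constants $s_0,c,C>0$ such that (1.1) holds for all $q\ge1$ and $s_0\le s<n$. Moreover, for every integer $t$ with $2\le t\le s/4$,

$$m^*(n,q,s)\ge\frac{q(n-3t)}{1+6400\,n/t^2}.\tag{5.1}$$

Within this range of $s$, two consequences follow.

(1) If $s\ge n^\gamma$ for a fixed $\gamma>0$, then $m^*(n,q,s)$ has order $q\min\{n,s^2\}$, with constants depending only on $\gamma$.

(2) If $s/\sqrt n\to\infty$, then $m^*(n,q,s)=(1-o(1))nq$, uniformly in $q$.

*Proof* Theorem 4.1 and Lemma 5.1(1) give (5.1).

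For the lower bound in (1.1), take $t=\lfloor s/4\rfloor$. If $n<s^2$, then $n-3t\ge n/4$ and $n/t^2\le C$, so (5.1) gives $m^*\ge cqn$.

If $n\ge s^2$, take

$$N=n-3t\ge n/2,\qquad\varepsilon=80/t,\qquad d=\Big\lfloor\frac{\log n}{2\log s}\Big\rfloor\ge\frac{\log n}{4\log s}.$$

For $s_0$ large enough we have $\varepsilon\le1/2$ and $K/(16e)-1\ge cs^2$. Also $K\le s^2/2$, so $K^d\le n/2\le N$. Theorem 4.1 and Lemma 5.1(2) give $m^*\ge cqs^2\log n/\log s$.

For the upper bound, let $A$ have $n$ unit columns of coherence at most $1/(8s)$, and put $\Phi(X)=AX$. Different blocks are orthogonal, so $\nu(\Phi^T\Phi)\le1/(8s)$. By Theorem 3.1,

$$m^*(n,q,s)\le q\,m_{\rm coh}\big(n,1/(8s)\big).$$

The three terms on the right of (1.1) come from $A=I$ and the two constructions in FACT 2.4. In DeVore's construction, take $k=\lceil\log n/\log s\rceil$ and a prime $p\in[8sk,16sk]$.

Statement (1) follows from (1.1). For (2), use $m^*\le nq$ and take $t=\lfloor\min\{s/4,n^{2/3}\}\rfloor$ in (5.1). □

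*Remark* 5.1: A small reconstruction error is much cheaper, even uniformly over the signals. There is a matrix $A$ with $O(s\log(en/s))$ rows such that $|z-x|_2\le C|A(z-x)|_2$ whenever $x$ is $s$-sparse and $|z|_1\le|x|_1$ [13, Chapters 4, 6 and 9]. Let $\Phi(X)=AX$, let $X\in\Sigma_s$ be flat, and let the noise have norm at most $\eta$. Every minimizer satisfies $|x_j^*|_1\le|x_j|_1$ for all $j$. Summing the squared column estimates gives $|X^*-X|_F\le2C\eta$, with $O(qs\log(en/s))$ measurements.

### 5.3 Vector Signals

**Theorem 5.2** Let $3\le s<n$, and let $A$ be a real $m$-by-$n$ matrix with at least one of the following properties:

(a) its columns satisfy ERC($s$);

(b) it is sign stable of order $s$ for $l_1$-minimization, that is, for $q=1$;

(c) for every $k\le s$, orthogonal matching pursuit recovers each vector with $k$ nonzero entries in $k$ iterations.

Then $m\ge m_{\rm coh}(n,15/(s-2))$. If $s\ge s_0$, then also $m\ge c\min\{n,s^2\log n/\log s\}$.

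*Proof* Lemma 3.2 shows that (b) implies (a).

Assume (c), and let $1\le|S|\le s$. Recovery forces $A_S$ to be injective. For every $x$ with support exactly $S$, the first selected index must lie in $S$. Thus each column $a_i$ with $i\notin S$ satisfies $|\langle a_i,A_Sx\rangle|\le|G_Sx|_\infty$. By continuity this holds for all $x\in\mathbb R^S$. Taking $x=G_S^{-1}\xi$ for sign vectors $\xi$ gives (a).

Under (a), Lemma 4.2 with $t=s-2$ proves the first bound. The normalized Gram matrix of its residuals has rank at most $m$ and M-coherence at most $15/(s-2)\le80/\lfloor s/4\rfloor$ for $s\ge s_0$. The calculation in Theorem 5.1 with $q=1$ then proves the second bound. □

*Remark* 5.2: Conversely, unit columns of coherence at most $1/(8s)$ have all three properties, by [3] and Theorem 3.1. For each property, the least number of rows therefore lies between $m_{\rm coh}(n,15/(s-2))$ and $m_{\rm coh}(n,1/(8s))$. For vectors, the logarithmic gap in (1.1) thus reduces to the classical problem of packing lines in Euclidean space.

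## 6 Number of Measurements for the Gaussian Operator

The operator used for the upper bound in Theorem 5.1 measures the columns separately. Inequality (3.2) shows that the Gaussian operator of [1], which mixes them, is far more expensive.

**Theorem 6.1** Let $q=n$ and $1\le s<n$, and let $\Phi$ have independent $N(0,1)$ entries.

(1) If $m\le cn^2s^2\log n$, then $\Phi$ is sign stable of order $s$ with probability at most $3e^{-cn}$.

(2) If $m\ge Cn^2s^2\log n$, then it is sign stable of order $s$ with probability at least $1-1/n$.

*Proof* (1) By Lemma 3.1(1) we may assume $m\ge ns$. In the first block take $S=[s]$ and $r=(I-P_S)\phi_{s+1,1}$. The variables $\operatorname{tr}G_S$ and $|r|_2^2$ are chi-squared, with $ms$ and $m-s\ge m/2$ degrees of freedom. Outside an event of probability $2e^{-cn}$,

$$|r|_2^2\ge m/4,\qquad\operatorname{tr}G_S^{-1}\ge s^2/\operatorname{tr}G_S\ge s/(2m).$$

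Conditionally on the first block, the variables $\langle\phi_{lk},r\rangle/|r|_2$ with $k\ge2$ are independent standard Gaussians. In each of these blocks, their largest absolute value exceeds $c\sqrt{\log n}$ with probability at least $1/2$. By Hoeffding's inequality this happens in at least $(n-1)/4$ blocks, except with probability $e^{-cn}$.

On these events, (3.2) would give $c'n\sqrt{m\log n}\le2m/s$ for an absolute constant $c'>0$. This fails when the constant in (1) is small enough.

(2) Bernstein's inequality and a union bound over the $n^4$ entries show that, with probability at least $1-1/n$, every entry of $m^{-1}\Phi^T\Phi-I$ has absolute value at most $1/(8ns)$. Then $\nu(m^{-1}\Phi^T\Phi)\le1/(8s)$, so Theorem 3.1 applies to $m^{-1/2}\Phi$. Rescaling an operator preserves sign stability. □

## 7 Conclusions and Open Questions

For $s_0\le s<n$, uniform support and sign stability of the $|||\cdot|||_1$ program costs at least a constant times $\min\{n,s^2\}$ measurements per column, however the columns are mixed. When $s\ge n^\gamma$ for a fixed $\gamma>0$, measuring each column separately with an incoherent matrix attains the optimal order. For large square signals, the Gaussian operator needs more measurements than the signal has entries, even when $s=1$.

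Three questions remain.

1. The two sides of (1.1) can differ by a factor of order $\min\{\log s,\log n/\log s\}$. What is the exact order in the remaining range?
2. For $q>1$ our proof uses signals whose columns have different sparsities, as the model of [1] allows. Does the bound persist if every column has exactly $s$ nonzero entries?
3. Our bounds concern the exact support of the minimizer under a Euclidean constraint, and do not apply to a decoder that thresholds the minimizer afterwards. How does the cost fall if the minimizer may have a prescribed number of false entries in each column?
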